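# Finding All Strong Communities of a Convex Game with a Nearly Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Al-Bashabsheh and Chan showed that the strong communities of a convex game on $n$ players form a dendrogram, computable in the time of $O(n^3)$ minimum norm base computations. We reduce the entire dendrogram of an integer-valued convex game to submodular minimizations whose squared sizes add up to $\tilde O(n^2)$, where $\tilde O$ hides factors polylogarithmic in $n$ and in the range of the game. The result is an exact randomized algorithm that uses $\tilde O(n^2)$ queries to the characteristic function and $\tilde O(n^3)$ other operations. Up to the hidden factors, these are the bounds of the cutting plane method for one submodular minimization, and the number of queries is optimal. No graphical structure or symmetry is assumed.

**Keywords:** convex games; community detection; submodular function minimization; query complexity

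## 1. Introduction

Many methods of community detection return an answer that depends on how a heuristic was initialized. Extending the web communities of [2], Zhao et al. [1] avoided this by deriving a measure of strength from the core of a convex game. Their strong communities are uniquely defined for any supermodular characteristic function, so the model can express interactions among more than two individuals.

The main results of [1] are that these communities form a dendrogram and satisfy a recurrence that computes it in $O(n^3\,\mathrm{MNB}(n))$ time. Here $n$ is the number of players, and $\mathrm{MNB}(n)$ is the time to find a minimum norm base, which solves submodular function minimization (SFM). Even at a single threshold, the recurrence has up to $n$ steps, each with up to $n$ minimizations. Reducing this complexity was left for future work. We know of no better published bound for general convex games.

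For graphs, related problems have since become much cheaper. Cen et al. [3] accelerated the computation of arboricity and the cut hierarchy, and almost-linear time algorithms followed for directed minimum cut [4] and the cut hierarchy [5]. These methods rely on flows. For general submodular functions, one minimization takes nearly quadratically many queries and nearly cubic time [6,7], but a faster subroutine does not shorten the recurrence of [1].

We show that, for integer-valued games, the polynomial overhead can be removed altogether. All communities at all thresholds can be found with a nearly quadratic number of queries. Quadratically many are necessary even to decide whether a community exists at a given threshold.

Section 2 recalls the model, and Section 3 formulates the computational problem. Section 4 states the bounds, and Section 5 develops the algorithm. Section 6 compares it with earlier methods, and Section 7 concludes. The proofs are in Appendix A.

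## 2. Convex Game

A convex game consists of a set $V$ of $n\ge2$ players and a supermodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. The strength of a coalition $C$ with $|C|>1$ is defined in [1] through the payoffs that the core of $C$ can guarantee to its subsets. By ([1] Theorem 1), it equals

$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}.\tag{1}$$

**Definition 1** ([1])**.** The collection $\mathcal C_\alpha(V)$ of *strong communities* at threshold $\alpha$ consists of the inclusion-wise maximal sets $C$ with $|C|>1$ and $\sigma(C)>\alpha$. The *dendrogram* is the laminar family $\bigcup_\alpha\mathcal C_\alpha(V)$, with each member annotated by its strength.

**Example 1.** Give the edges $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ of a path the weights $5,1,3$, and let $g(B)$ be the total weight inside $B$. The dendrogram consists of $V$, $\{3,4\}$ and $\{1,2\}$, with strengths $2$, $3$ and $5$.

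## 3. Problem Formulation

We express communities through the following notion, whose name comes from the study of digraphs [9].

**Definition 2.** Let $f$ be submodular on the subsets of $U$. A non-empty set $C\subseteq U$ is *solid* if $f(C)<f(B)$ for all non-empty $B\subsetneq C$.

Singletons are solid. For $f_\alpha(B):=\alpha|B|-g(B)$ and $|C|>1$, Equation (1) says that $\sigma(C)>\alpha$ exactly when $C$ is solid for $f_\alpha$. The next fact is a form of ([1] Lemma 1).

**Lemma 1.** The union of two intersecting solid sets is solid. Hence, the maximal solid sets form a partition of $U$, called the *solid partition*.

**Proof.** See Appendix A.1. □

Let $\mathcal P_\alpha$ be the solid partition of $V$ for $f_\alpha$. Its non-singleton blocks are the members of $\mathcal C_\alpha(V)$, and it becomes finer as $\alpha$ increases.

The game is accessed by *queries*, each returning one value $g(B)$. Unless stated otherwise, $g$ is integer-valued and $|g|\le M$ for a known integer $M\ge1$. Let $\ell$ be the least power of two with

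$$\ell\ge2^{13}\log_2(nM).$$

The notation $\tilde O$ hides factors $\ell^{O(1)}$.

**Definition 3.** An *SFM call of size $s$* finds the inclusion-wise smallest minimizer of a submodular function over $\{X\mid A\subseteq X\subseteq A'\}$, together with its value, where $|A'\setminus A|=s$. Its *cost* is $(s+1)^2$. A query counts as a call of size zero. The cost of an algorithm is the total cost of its calls.

Every function that we minimize is evaluated by one query and $\tilde O(n)$ operations. After multiplication by a power of two, its values are integers of $O(\ell)$ bits.

## 4. Main Results

### 4.1. Complexity of the Dendrogram

**Theorem 1.** For every integer-valued convex game, a randomized algorithm computes the dendrogram, including the exact strengths, with probability at least $1-n^{-10}$. It has cost $\tilde O(n^2)$, makes calls of size at most $2n$, and performs $\tilde O(n^3)$ operations outside the calls.

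**Proof.** See Appendix A.2. □

Suppose a call of size $s$ takes time $F(s)$, with $F(s)/(s+1)^2$ non-decreasing. Then all the calls together take $\tilde O(F(2n))$ time. The cutting plane method [6] gives the following bounds.

**Corollary 1.** With probability at least $1-n^{-9}$, the dendrogram can be computed with $\tilde O(n^2)$ queries and $\tilde O(n^3)$ other operations.

For real values, the same bounds hold up to a prescribed accuracy in the threshold.

**Corollary 2.** Let $g$ be real-valued with $|g|\le M$, and let $0<\eta\le M$. Within the bounds of Corollary 1, with hidden factors polylogarithmic in $nM/\eta$, one can compute nested partitions $\mathcal P'_\alpha$ such that $\mathcal P_{\alpha+\eta}$ refines $\mathcal P'_\alpha$ and $\mathcal P'_\alpha$ refines $\mathcal P_{\alpha-\eta}$ for every $\alpha$.

**Proof of Corollaries 1 and 2.** See Appendix A.3. □

One ingredient of the algorithm also gives a smaller improvement that needs neither integrality nor randomness.

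**Proposition 1.** For a real-valued convex game, $\mathcal C_\alpha(V)$ can be computed deterministically with $O(n\log n)$ SFM calls, and the dendrogram in $O(n^2\log n\cdot\mathrm{MNB}(n))$ time.

**Proof.** See Appendix A.4. □

### 4.2. Optimality

The number of queries in Corollary 1 is optimal up to the hidden factors. The proof adapts the hidden-pair argument of Graur et al. [8].

**Theorem 2.** Let $n\ge3$ and $M=2n$. Any algorithm that decides whether $\mathcal C_0(V)$ is empty, with success probability at least $2/3$ on every game, makes at least $\frac13\binom n2$ queries in expectation on some game.

**Proof.** See Appendix A.5. □

## 5. Computation of Strong Communities

### 5.1. Divide-and-Conquer on the Threshold

Once $\mathcal P_\alpha$ is known, higher thresholds can be handled inside its blocks, and lower thresholds with its blocks contracted. Bisection therefore reduces Theorem 1 to the following result.

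**Proposition 2.** Let $f$ be an integer-valued submodular function on a set $U$ of $m\le n$ elements, with $|f|\le2^\ell$. Its solid partition can be computed at cost $\tilde O(m^2)$, with error probability at most $2^{-6\ell}$.

**Proof.** See Appendix A.6. □

The rest of this section describes the algorithm for Proposition 2.

### 5.2. Scaling the Violation

We maintain a partition of $U$ into solid blocks, starting from singletons. The *label* $\lambda(v)$ is the value of $f$ on the block containing $v$. Put $\lambda(X):=\min_{v\in X}\lambda(v)$, and let $\lambda(\emptyset)$ be the largest label. The function $-\lambda$ is submodular, since

$$\lambda(X\cup X')=\min\{\lambda(X),\lambda(X')\},\qquad\lambda(X\cap X')\ge\max\{\lambda(X),\lambda(X')\}.$$

To *merge* a solid set $D$ is to replace the blocks that meet $D$ by their union, which is solid by Lemma 1. No label increases, and the labels on $D$ become at most $f(D)$.

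For $\delta\ge0$, call a non-empty set $X$ *$\delta$-violated* if $f(X)<\lambda(X)-\delta$. Merging never creates violated sets. For a label $\tau$, define

$$G_\tau(X):=f(X)-\min\{\tau,\lambda(X)\},\qquad\gamma(\tau):=\min_{X\ne\emptyset}G_\tau(X).$$

The function $G_\tau$ is submodular, and $\gamma$ is non-increasing.

**Lemma 2.** The following hold for any real-valued submodular $f$.

1. If no set is $0$-violated, the current partition is the solid partition.
2. Every non-empty $X$ with $G_\tau(X)<-\delta$ is $\delta$-violated. If a $\delta$-violated set exists, then $\gamma(\tau)<-\delta$ for some label $\tau$.
3. Let $\tau$ be the least such label, and let $D$ attain $\gamma(\tau)$ with the fewest elements. Then $D$ is solid, and after $D$ is merged no $\delta$-violated set meets $D$.

**Proof.** See Appendix A.7. □

**Example 2.** Take $f=f_2$ in Example 1. All labels start at $2$. Merging $\{1,2\}$ lowers its labels to $-1$, after which $\{3,4\}$ is the only $0$-violated set. Merging it completes $\mathcal P_2$. The labels thus expose $\{3,4\}$ although it does not minimize $f$.

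The algorithm works in phases $\Delta=2^{\ell+1},2^\ell,\dots,1$. A phase starts with no $\Delta$-violated set and ends with no $(\Delta/2)$-violated set. Large violated sets can be located by sampling one of their elements. The difficulty lies with the small ones.

For $m\ge\ell^{24}$, let $q$ be the largest power of two with $q\le m/\ell^{24}$.

**Definition 4.** A *target* of phase $\Delta$ is a non-empty set $Y$ such that $|Y|\le q$, $f(Y)<\lambda(Y)$ at the start of the phase, and

$$f(B)-f(Y)>\frac{\Delta}{2\ell}\cdot\frac{|Y\setminus B|}{|Y|}\qquad\text{for all non-empty }B\subsetneq Y.\tag{2}$$

**Proposition 3.** Suppose $m\ge\ell^{24}$ and no set is $\Delta$-violated. At cost $\tilde O(m^2)$, one can generate a random family $\mathcal U$ of non-empty subsets of $U$ with

$$\sum_{U'\in\mathcal U}|U'|^2\le m^2/\ell^2,\tag{3}$$

such that each fixed target lies inside a member of $\mathcal U$ with probability at least $1-2^{-9\ell}$.

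**Proof.** See Appendix A.8. □

Each phase has two steps:

1. If $m\ge\ell^{24}$, generate $\mathcal U$. Recursively compute the solid partition of each $U'\in\mathcal U$, and merge all the blocks obtained.
2. While a $(\Delta/2)$-violated set remains, find the set $D$ of Lemma 2 by sampling, and merge it.

Inequality (3) makes the cost decrease geometrically with the depth of the recursion.

### 5.3. Covering the Targets

We now construct $\mathcal U$, with $\Delta$ and the labels fixed. Let $E$ consist of $U$ and one *copy* of each element, carrying the same label. Adding a copy to a set can lower $\lambda$ without affecting $f$. For $X\subseteq E$, define the submodular function

$$h(X):=f(X\cap U)-\lambda(X)+\Delta.$$

Because no set is $\Delta$-violated, $0\le h(X)\le2^{\ell+2}$ whenever $X$ meets $U$. For a *scale* $\varepsilon>0$, put

$$\begin{aligned}\phi(X)&:=h(X)/\varepsilon+|X|,&\rho(A)&:=\min_{A\subseteq X\subseteq E}\phi(X),\\ \psi(X)&:=h(X)/\varepsilon+2|X|,&\pi(A)&:=\min_{A\subseteq X\subseteq E}\psi(X).\end{aligned}$$

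The *closure* $\mathrm{cl}(A)$ is the smallest set attaining $\rho(A)$, and $A$ is *closed* if it equals its closure. Every closure is closed. The *price* of $v\in E$ given $A$ is

$$p(v\mid A):=\pi(A\cup\{v\})-\pi(A).$$

**Lemma 3.** The functions $\rho$ and $\pi$ are non-decreasing and submodular. For sets meeting $U$:

1. $|\mathrm{cl}(A)|\le\rho(A)=\rho(\mathrm{cl}(A))$, and halving $\varepsilon$ at most doubles $\rho(A)$.
2. $\rho(A\cup A')\le\rho(A)+\rho(A')$ if $A\cap A'$ meets $U$.
3. If $W$ is closed, then $\pi(W)=\psi(W)$, and $\rho(W\cup S)\le\rho(W)+\sum_{v\in S}p(v\mid W)$ for all $S\subseteq E$.

**Proof.** See Appendix A.9. □

Thus, $\rho(\{t,t'\})$ behaves like a distance, and a few nearby elements have a small joint closure. We use this to let many minimizations share their work.

Fix $k\in\{2,4,\dots,q\}$, which will serve the targets with $k/2<|Y|\le k$.

**Definition 5.** A *layout* of $T\subseteq U$ consists of partitions $\mathcal Q_r$ of $T$ into *cells*, for the *levels* $r=k,2k,\dots,q$. The cells of $\mathcal Q_k$ are singletons, each cell of $\mathcal Q_{2r}$ is a union of at most two cells of $\mathcal Q_r$, and

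$$|\mathcal Q_r|\le\ell^9m/r,\qquad\rho(P)\le2\ell^2r\quad\text{for }P\in\mathcal Q_r.\tag{4}$$

A *sample at rate $x$* contains each element of $U$ independently with probability $x$. Given a layout, the procedure $\mathrm{Grow}(r)$ builds a *region* $W_P$ for all $P\in\mathcal Q_r$ simultaneously.

1. Set $W_P:=\mathrm{cl}(P)$. If some copy $z$ has $p(z\mid W_P)<\ell^2k$, choose such a copy with the least label, and set $W_P:=\mathrm{cl}(W_P\cup\{z\})$.
2. Perform $\ell$ *rounds*, each consisting of *stages* $j=k,k/2,\dots,1$. In a stage, draw a fresh sample $R$ at rate $1/j$, shared by all cells, and let
$$S_P:=\{v\in R\mid p(v\mid W_P)<\ell^2j\}.$$
If $|S_P|\ge r/j$, then $P$ *overflows*: its region is frozen and it takes no part in later stages. Otherwise, set $W_P:=\mathrm{cl}(W_P\cup S_P)$.

The family $\mathcal U$ is generated as follows. For each $k$, draw a sample $T$ of *seeds* at rate $\min\{1,\ell^2/k\}$. Then, for $\varepsilon=2^{\ell+2},2^{\ell+1},\dots,\Delta/(2\ell k)$:

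1. Build a layout of $T$, and run $\mathrm{Grow}(r)$ at every level.
2. Add $W_P\cap U$ to $\mathcal U$ for every cell $P$ of every level.
3. Keep a seed $t$ only if $\rho(\{t\})\le\ell^2k$ and its cell overflowed at every level.

If any sample exceeds twice its expected size, abort and return the empty family.

The first lemma below shows that overflows supply the information needed for the next layout.

**Lemma 4.** A layout can be built at every scale without further SFM calls. Throughout $\mathrm{Grow}(r)$, every region satisfies $\rho(W_P)\le\ell^5r$.

**Proof.** See Appendix A.10. □

The layout makes the closures and price tests affordable.

**Lemma 5.** Given a layout and a level $r$, let $W_P\supseteq P$ satisfy $\rho(W_P)\le\ell^5r$ for all $P\in\mathcal Q_r$.

1. All closures $\mathrm{cl}(W_P)$ can be computed at total cost $\tilde O(m^2)$.
2. Suppose the sets $W_P$ are closed, $j\le k$ is a power of two, and $R\subseteq E$ has $|R|\le\ell^9m/j$. All tests $p(v\mid W_P)<\ell^2j$, for $P\in\mathcal Q_r$ and $v\in R$, can be decided at total cost $\tilde O(m^2)$.

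**Proof.** See Appendix A.11. □

Finally, a seed in a target is unlikely to be discarded before the target has been covered.

**Lemma 6.** Let $Y$ be a target with $|Y|\le k$, and let $P\in\mathcal Q_r$ contain a seed $t\in Y$.

1. $\rho(\{t\})\le\ell^2k$.
2. At the last scale, $\mathrm{Grow}(r)$ ends with $Y\subseteq W_P$.
3. At any scale, conditioned on all earlier samples, the probability that $\mathrm{Grow}(r)$ finishes with $P$ not overflowed and $Y\not\subseteq W_P$ is at most $2^{-10\ell}$.

**Proof.** See Appendix A.12. □

## 6. Discussions

The recurrence of [1] removes the minimal non-empty minimizers of $f_\alpha$ and repeats. It would retain a factor of $n$ even if each step cost only one minimization. The labels avoid this factor, because communities with very different values of $f_\alpha$ are processed in the same phase.

Solid sets were used by Bárász et al. [9] for source location in digraphs. They are also called extreme sets, and Nagamochi [10] computes them by orderings when the function is symmetric, which $f_\alpha$ need not be. The cut hierarchy of [3,5] uses a different strength, minimized over partitions of a graph rather than over subsets as in (1).

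Several ingredients come from earlier work. The closest is the shrink-wrapping method of Quanrud [11] for approximate directed connectivity. It penalizes the size of a set, rewards terminals, and repeatedly halves the terminal set. Lemma 5 applies that idea to batches and regions together, using the monotonicity of minimizers [13]. The sampling argument in Lemma 6 follows Karger, Klein and Tarjan [12], and splitting a parameter range by restriction and contraction is standard [14]. What we add is the label scaling and the covering procedure, in which a region either captures its targets or helps to build the layout for the next scale.

## 7. Conclusions

For convex games with polynomially bounded integer values, Corollary 1 and Theorem 2 show that the randomized query complexity of the dendrogram is $n^2$ up to polylogarithmic factors. Theorem 1 works with any SFM algorithm.

The result is asymptotic. The powers of $\ell$ are large, and we make no claim of practical efficiency. We also do not obtain the nearly quadratic bound deterministically, or exactly for arbitrary real values. In those settings, Proposition 1 is the bound we prove.

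## Appendix A

### Appendix A.1

**Proof of Lemma 1.** If $X$ meets a solid set $C$, submodularity gives

$$f(X\cup C)-f(X)\le f(C)-f(X\cap C)\le0,\tag{A1}$$

and the last inequality is strict unless $C\subseteq X$. Let $C,C'$ be intersecting solid sets, and let $\emptyset\ne B\subsetneq C\cup C'$. We may assume that $B$ meets $C$. Then $f(B)\ge f(B\cup C)\ge f(C\cup C')$ by (A1), and at least one inequality is strict. □

### Appendix A.2

**Proof of Theorem 1.** Suppose $\mathcal P_a$ and $\mathcal P_b$ are known, and let $a<\alpha<b$. For $C\in\mathcal P_a\setminus\mathcal P_b$, let $U_C$ be the set of blocks of $\mathcal P_b$ inside $C$. The function $S\mapsto f_\alpha(\bigcup S)$ is submodular on $U_C$.

A set $S$ is solid for this function if and only if $\bigcup S$ is solid for $f_\alpha$. The "if" direction is immediate. Conversely, let $S$ be solid, take $\emptyset\ne B\subsetneq\bigcup S$, and let $\bar B$ be the union of the blocks of $\mathcal P_b$ meeting $B$. These blocks are solid for $f_\alpha$, so (A1) gives

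$$f_\alpha(B)\ge f_\alpha(\bar B)\ge f_\alpha\left(\bigcup S\right),$$

with at least one inequality strict. Since $\mathcal P_\alpha$ lies between $\mathcal P_a$ and $\mathcal P_b$, the solid partitions of the sets $U_C$ determine it. Moreover,

$$\sum_C|U_C|\le2\sum_C(|U_C|-1)=2(|\mathcal P_b|-|\mathcal P_a|).\tag{A2}$$

As $|\sigma|\le2M$, the partition $\mathcal P_{-3M}$ is $\{V\}$, and $\mathcal P_{3M}$ consists of singletons. Bisect $[-3M,3M]$ for $d$ rounds, discarding intervals with $\mathcal P_a=\mathcal P_b$, where $d$ is least with $6M/2^d<n^{-2}$. Each function $2^df_\alpha$ encountered is integer-valued and bounded by $48M^2n^3\le2^\ell$, so Proposition 2 applies.

By (A2), the instances in one round have at most $2n$ elements in total. The total cost is therefore $\tilde O(n^2)$. There are at most $n\ell$ instances, so the error probability is at most $n\ell2^{-6\ell}\le n^{-10}$. Stopping when the budget is exceeded makes the cost bound hold on every run.

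It remains to read off the dendrogram. Strengths are fractions with denominators below $n$, and two distinct such fractions differ by more than $n^{-2}$. For a final interval $[a,b]$, every $C\in\mathcal P_a\setminus\mathcal P_b$ is a community whose strength is the unique such fraction in $(a,b]$.

Conversely, let $C$ be a community, and choose the interval of depth $d$ with $\sigma(C)\in(a,b]$. Every proper superset of $C$ has strength below $\sigma(C)$, hence below $a$. So $C\in\mathcal P_a\setminus\mathcal P_b$, and this interval was not discarded.

Outside the calls, the algorithm only samples, sorts, forms unions, and builds and traverses forests. This takes $\tilde O(n)$ operations per unit of cost. □

### Appendix A.3

**Proof of Corollary 1.** Lee, Sidford and Wong [6] minimize an integer-valued submodular function $F$ on $s$ elements, with $|F|\le M'$, using $O(s^2\log(sM'))$ evaluations and $O(s^3\log^{O(1)}(sM'))$ other operations. Minimizing $(s+1)F(X)+|X|$ gives the smallest minimizer. Keeping the best of $O(\ell)$ independent, time-limited runs reduces the error probability of all calls together to $n^{-10}$. A call of size $s\le2n$ then takes $\tilde O((s+1)^2)$ queries and $\tilde O(n(s+1)^2)$ operations. Summing over the calls proves the claim. □

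**Proof of Corollary 2.** Put $\theta:=\eta/(2n)$ and $g'(X):=\lfloor g(X)/\theta\rfloor+|X|^2$. For distinct $u,v\notin X$, consider

$$g'(X\cup\{u,v\})+g'(X)-g'(X\cup\{u\})-g'(X\cup\{v\}).$$

The squares contribute $2$ and rounding loses less than $2$, so $g'$ is supermodular. Replacing $g$ by $\theta g'$ changes each ratio in (1) by at most $\theta(1+|C|+|B|)\le\eta$. Hence, every strength changes by at most $\eta$. Apply Corollary 1 to $g'$ and multiply the thresholds by $\theta$. □

### Appendix A.4

**Proof of Proposition 1.** Let $f=f_\alpha$, and insert the players one at a time. Given the solid partition of $U\setminus\{v\}$, add the block $\{v\}$.

Every non-empty $X\subseteq U\setminus\{v\}$ contains a solid set $D$ with $f(D)\le f(X)$, namely a minimizer of $f$ over its non-empty subsets with the fewest elements. Since $D$ lies in a block, $f(X)\ge f(D)\ge\lambda(X)$. So all $0$-violated sets contain $v$.

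By Lemma 2(2), one call over the sets containing $v$ decides whether $\gamma(\tau)<0$, and if so returns the minimizer with the fewest elements. Binary search over the labels finds the set of Lemma 2(3), if there is one, with $O(\log n)$ calls. That set contains $v$, so merging it leaves no $0$-violated set. Lemma 2(1) proves the first claim.

For the dendrogram, start at $C=V$. For each $t\in C$, one minimum norm base computation gives the smallest minimizer of $f_\alpha$ over $\{X\mid t\in X\subseteq C\}$ for all $\alpha$ ([1] Section 5.1). The set $C$ is solid exactly when it is this minimizer for every $t$, which determines $\sigma(C)$. The children of $C$ are the blocks of its solid partition for $f_{\sigma(C)}$. Thus, each of the at most $n-1$ communities needs $O(n\log n)$ minimum norm base computations. □

### Appendix A.5

**Proof of Theorem 2.** Let $f(\emptyset)=0$, let $f(X)=n$ for singletons, and let $f(X)=2n-|X|$ otherwise. The successive increments in $|X|$ are $n,n-2,-1,\dots,-1$, so $f$ is submodular. Since $f\ge n$ on non-empty sets, only singletons are solid.

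Obtain $f^{uv}$ by lowering the value at $\{u,v\}$ to $n-1$. Among the inequalities $f(X\cup\{a\})+f(X\cup\{b\})\ge f(X)+f(X\cup\{a,b\})$, only those with $\{u,v\}$ on the left could fail. They read

$$(n-1)+(2n-2)\ge n+(2n-3),$$

and so they hold. Thus, $f^{uv}$ is submodular, and $\{u,v\}$ is solid for it.

The games $-f$ and $-f^{uv}$ have different answers and differ at only one set. On input $-f$, the algorithm must therefore query $\{u,v\}$ with probability at least $1/3$. Summing over the pairs proves the theorem. □

### Appendix A.6

**Proof of Proposition 2.** No set is $2^{\ell+1}$-violated initially. Consider a phase $\Delta$ that starts with no $\Delta$-violated set. Write $\lambda$ for its initial labels and $\lambda'$ for those after Step 1.

Suppose $m\ge\ell^{24}$. For each $v$ that belongs to a target, fix a target $Y_v\ni v$ with the least value of $f$. By Proposition 3, all these sets are covered except with probability $m2^{-9\ell}$. Assume that they are covered and that the recursive calls are correct. Each $Y_v$ is solid by (2), so it lies in a block returned by a recursive call. Hence,

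$$\lambda'(v)\le f(Y_v).\tag{A3}$$

We claim that every set $X$ that is $(\Delta/2)$-violated after Step 1 has $|X|>q$. Otherwise, among the non-empty $Y\subseteq X$ minimizing $f(Y)+\frac{\Delta}{2\ell}\ln|Y|$, choose one with the fewest elements. It satisfies (2), because $\ln(|Y|/|B|)\ge|Y\setminus B|/|Y|$. Since $\ln|X|\le\ell$,

$$f(Y)\le f(X)+\Delta/2<\lambda'(X)\le\lambda'(Y)\le\lambda(Y).$$

So $Y$ is a target. For $v\in Y$, (A3) gives $\lambda'(v)\le f(Y_v)\le f(Y)<\lambda'(Y)$, a contradiction.

Consequently, every $(\Delta/2)$-violated set in Step 2 has at least $m/(2\ell^{24})$ elements. This also holds trivially when $m<\ell^{24}$.

To test whether $\gamma(\tau)<-\Delta/2$, draw $\ell^{26}$ independent uniform elements $t\in U$. Minimize $G_\tau$ over the sets containing each $t$, and keep the best result, breaking ties by size. If $\gamma(\tau)\ge-\Delta/2$, the test cannot err. Otherwise, fix a minimizer with the fewest elements. It is violated, so it contains a drawn element except with probability $e^{-\ell^2/2}$. In that case, the result is a minimizer with the fewest elements.

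Binary search over the labels therefore either finds the set $D$ of Lemma 2(3) or shows that no $(\Delta/2)$-violated set remains. Successive sets $D$ are disjoint by Lemma 2(3), so there are at most $2\ell^{24}$ of them. Step 2 thus costs $\tilde O(m^2)$.

After the phase $\Delta=1$, no set is $\frac12$-violated. By integrality, no set is $0$-violated, and Lemma 2(1) proves correctness.

There are $\ell+2$ phases. By (3), the squared sizes of the immediate recursive instances sum to at most $(\ell+2)m^2/\ell^2\le m^2/2$. Over the whole recursion, they sum to at most $2m^2$. The total cost is therefore $\tilde O(m^2)$, and there are at most $2m^2\le2^\ell$ invocations. Each introduces an error with probability at most

$$(\ell+2)\left(m2^{-9\ell}+\ell^{27}e^{-\ell^2/2}\right)\le2^{-7\ell}.$$

A union bound completes the proof. □

### Appendix A.7

**Proof of Lemma 2.** (1) A maximal solid set $C$ is a union of current blocks. If there are at least two, each has value above $f(C)$, so $C$ is $0$-violated.

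(2) The first assertion follows from $G_\tau\ge f-\lambda$. For the second, a $\delta$-violated set $X$ has $G_{\lambda(X)}(X)<-\delta$.

(3) The preceding observation and the choice of $\tau$ show that every $\delta$-violated $X$ has $\lambda(X)\ge\tau$. In particular, $G_\tau=f-\tau$ on the non-empty subsets of $D$, and the choice of $D$ makes it solid.

Suppose $X$ meets $D$ and is $\delta$-violated after the merge. Then $f(X)<f(D)$. As $X$ was also violated before, we have $G_\tau(X)=f(X)-\tau<G_\tau(D)$ for the old labels, a contradiction. □

### Appendix A.8

**Proof of Proposition 3.** There are at most $\ell$ values of $k$, $3\ell$ scales and $\ell$ levels, and each run of Grow has at most $\ell^2$ stages.

*Size.* By Lemmas 3 and 4, $|W_P|\le\ell^5r$. One scale contributes at most $\sum_r(\ell^9m/r)(\ell^5r)^2\le2\ell^{19}mq$ to the sum in (3). The total is at most $6\ell^{21}mq\le m^2/\ell^2$.

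*Cost.* By Lemmas 4 and 5, each stage costs $\tilde O(m^2)$. The initial closures at level $k$ also give the values $\rho(\{t\})$.

It remains to choose the copies. Deleting a copy lowers $\phi$, so $\mathrm{cl}(P)$ contains none. Replacing a copy by one of equal or larger label cannot increase $\psi$. Thus, $p(z\mid\mathrm{cl}(P))$ is non-increasing in the label of $z$. All cells can perform binary search simultaneously, using Lemma 5(2) with $j=k$ and with $R$ the set of copies being probed. This is allowed because $|R|\le|\mathcal Q_r|\le\ell^9m/k$.

*Coverage.* There are at most $4\ell^5$ samples, each of expected size at least $m/q\ge\ell^2$. By the Chernoff bound, the procedure aborts with probability at most $4\ell^5e^{-\ell^2/3}\le2^{-10\ell}$.

Fix a target $Y$. It is not a singleton, since $f(\{v\})\ge\lambda(v)$. Choose $k$ with $k/2<|Y|\le k$. The initial seeds miss $Y$ with probability at most $e^{-\ell^2/2}\le2^{-10\ell}$. Otherwise, fix a seed $t\in Y$.

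If $t$ reaches the last scale, $Y$ is covered by Lemma 6(2). If it is discarded earlier, then one of its cells did not overflow, by Lemma 6(1). Apply Lemma 6(3) to the at most $3\ell^2$ pairs of a scale and a level. The probability that $Y$ is not covered is at most $(3\ell^2+2)2^{-10\ell}\le2^{-9\ell}$. □

### Appendix A.9

**Proof of Lemma 3.** Monotonicity is immediate. If $X,X'$ attain $\rho(A),\rho(A')$, then $X\cup X'$ and $X\cap X'$ are feasible for $A\cup A'$ and $A\cap A'$. So $\rho$ inherits submodularity from $\phi$. The same argument applies to $\pi$.

Part (1) follows from the definitions and $h\ge0$. Part (2) follows from submodularity and $\rho(A\cap A')\ge0$.

For (3), closedness gives

$$\psi(X)-\psi(W)=\phi(X)-\phi(W)+|X\setminus W|\ge|X\setminus W|\qquad\text{for }X\supseteq W.\tag{A4}$$

Hence, $\pi(W)=\psi(W)$. Taking $X$ to attain $\pi(W\cup\{v\})$ gives

$$\rho(W\cup\{v\})-\rho(W)\le\phi(X)-\phi(W)\le p(v\mid W).$$

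Sum over $v\in S$ and use the submodularity of $\rho$. □

### Appendix A.10

**Proof of Lemma 4.** Suppose first that a layout is available. By Lemma 3(3), adding the copy increases $\rho(W_P)$ by at most $\ell^2k$. Each stage increases it by at most $(r/j)\ell^2j=\ell^2r$. Hence, at all times, $\rho(W_P)\le(3\ell^2+\ell^4)r\le\ell^5r$. In any stage, including one that overflows, we also have

$$\rho(W_P\cup\{v\})\le(4\ell^2+\ell^4)r\le\ell^5r\qquad\text{for }v\in S_P.\tag{A5}$$

At every scale, all seeds have $\rho(\{t\})\le2\ell^2k$. This holds at the first scale because $h/\varepsilon\le1$, and afterwards by the rule for keeping seeds and Lemma 3(1).

We construct at each scale a forest on $T$ with the following properties:

- each edge $\{t,t'\}$ has an assigned length of at least $\max\{k,\rho(\{t,t'\})\}$;
- the total length is at most $16\ell^8m$;
- there are at most $2\ell^2m/q$ trees.

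*From a forest to a layout.* Traverse each tree by a walk using every edge twice. The position of a seed is the length walked before its first visit. A cell at level $r$ is a non-empty set consisting of the seeds of one tree with positions in $[ir,(i+1)r)$, for an integer $i$.

The cells are nested as required. They are singletons at level $k$, since every edge has length at least $k$. Their number at level $r$ is at most $32\ell^8m/r+2\ell^2m/q\le\ell^9m/r$. A cell with several seeds lies on a walk of length below $r$, so $\rho(P)\le r$ by Lemma 3(2) and monotonicity. Singletons satisfy (4) by the bound on $\rho(\{t\})$.

*The first forest.* At the first scale, $\rho(\{t,t'\})\le3$. Since $|T|\le2\ell^2m/k$, any path through $T$ with edge lengths $3k$ will do.

*The next forest.* For each level $r$, form a graph on the seeds that are kept. Join $t$ and $t'$ if their cells $P,P'\in\mathcal Q_r$, possibly equal, overflowed in the same stage and $S_P\cap S_{P'}\ne\emptyset$ in that stage. By (A5) and Lemma 3(2), $\rho(\{t,t'\})\le2\ell^5r$. The length $4\ell^5r$ is therefore valid at the next scale.

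Choose one seed from each component of this graph. Those whose cells overflowed in a given stage have disjoint sets $S_P\subseteq R$, each of size at least $r/j$. As $|R|\le2m/j$, there are at most $2m/r$ of them. So the graph has at most $2\ell^2m/r$ components.

Process the levels in increasing order, adding edges whenever they join different trees. After level $r$, at most $2\ell^2m/r$ trees remain. Before level $k$, there are $|T|\le2\ell^2m/k$ trees. Hence, level $r$ adds at most $4\ell^2m/r$ edges, of total length at most $16\ell^7m$. Summing over the levels proves the required bound. □

### Appendix A.11

**Proof of Lemma 5.** We use the following monotonicity property [13]. Let $F$ be submodular, let $\theta\ge0$, and put $F_S(X):=F(X)-\theta|X\cap S|$. Suppose $A\subseteq A'$ and $S\subseteq S'$. Let $X$ and $X'$ be the smallest minimizers of $F_S$ over supersets of $A$ and of $F_{S'}$ over supersets of $A'$. Then

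$$F_S(X\cap X')-F_S(X)\le F_S(X')-F_S(X\cup X')\le F_{S'}(X')-F_{S'}(X\cup X')\le0,$$

and so $X\subseteq X'$.

For $Q\in\mathcal Q_s$ with $s\ge r$, let $W_Q$ be the union of the sets $W_P$ with $P\in\mathcal Q_r$ and $P\subseteq Q$. There are at most $s/r$ of them, and each meets $Q$. By Lemma 3(2),

$$\rho(W_Q)\le\rho(Q)+(s/r)\ell^5r\le2\ell^5s.\tag{A6}$$

(1) Compute $\mathrm{cl}(W_Q)$ from level $q$ down to level $r$. At level $q$, there are $\tilde O(1)$ calls of size at most $2m$. At a lower level $s$, monotonicity lets us restrict each call to the closure found for the parent cell. This has at most $4\ell^5s$ elements by (A6) and Lemma 3(1). By (4), each level costs $\tilde O(m^2)$.

(2) Order $R$. For $s=j,2j,\dots,q$, split it into consecutive *batches* of $s/j$ elements, the last possibly smaller. A *pair* at level $s$ consists of such a batch $S$ and a cell $Q\in\mathcal Q_{\max\{r,s\}}$. There are at most $2\ell^{18}(m/s)^2$ pairs. For $s<q$, each has a parent pair at level $2s$, whose cell and batch contain its own.

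Let $X(Q,S)$ be the smallest minimizer of

$$\psi(X)-\ell^2j\,|X\cap S|\qquad\text{over }X\supseteq W_Q.\tag{A7}$$

By monotonicity, it lies inside the minimizer for the parent pair. The subtracted term in (A7) is at most $\ell^2s$, which gives two bounds.

- If $s\ge r$, compare with $\mathrm{cl}(W_Q)$. Since $\psi(X)\ge2|X|$ and $\psi(\mathrm{cl}(W_Q))\le2\rho(W_Q)$, Inequality (A6) yields $|X(Q,S)|\le3\ell^5s$.
- If $s\le r$, then $W_Q$ is closed. Comparing with $W_Q$ and using (A4) yields $|X(Q,S)\setminus W_Q|\le\ell^2s$.

Solve the $\tilde O(1)$ pairs of level $q$ on $E$. Solve every other pair between $W_Q$ and the minimizer for its parent. By the two bounds, a call at level $s<q$ has size at most $6\ell^5s$. Each level therefore costs $\tilde O(m^2)$.

At level $j$, the pairs are $(P,\{v\})$. If $v\in W_P$, its price is zero and the test succeeds. Otherwise, the minimum of (A7) is $\pi(W_P\cup\{v\})-\ell^2j$ among sets containing $v$, and $\psi(W_P)=\pi(W_P)$ among sets avoiding $v$. Hence, $v\in X(P,\{v\})$ exactly when $p(v\mid W_P)<\ell^2j$. □

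### Appendix A.12

**Proof of Lemma 6.** Since $Y$ is a target, $h(Y)\le\Delta\le2\ell k\varepsilon$. Thus, $\rho(\{t\})\le\phi(Y)\le(2\ell+1)k$, which proves (1).

Let $z$ be a copy with label $\lambda(Y)$. Then $h(Y\cup\{z\})=h(Y)$, and

$$p(z\mid\mathrm{cl}(P))\le p(z\mid\{t\})\le\psi(Y\cup\{z\})\le2\ell k+2k+2<\ell^2k.$$

After Step 1 of Grow, every value $W$ of the region therefore has $\lambda(W)\le\lambda(Y)$. It is also closed and contains $t$. Submodularity and (2) give

$$h(W\cup Y)-h(W)\le f(Y)-f(Y\cap W)\le-\frac{\Delta}{2\ell k}|Y\setminus W|,\tag{A8}$$

where the last inequality is strict if $Y\not\subseteq W$. At the last scale, strictness would give $\phi(W\cup Y)<\phi(W)$, contradicting closedness. This proves (2).

At any scale, (A8) and Lemma 3(3) give

$$\pi(W\cup Y)-\pi(W)\le2|Y\setminus W|.\tag{A9}$$

Consider a round that begins with $y:=|Y\setminus W_P|$. By (A9), every element of $Y$ starts with price at most $2y<\ell^2k$.

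Condition on the history before a stage $j\ge2$ of this round, and let $W$ be the current region. List the elements of $Y$ with price below $\ell^2j$ as $v_1,v_2,\dots$. Call $v_i$ *expensive* if

$$p\big(v_i\mid W\cup(R\cap\{v_1,\dots,v_{i-1}\})\big)\ge\ell^2j/2.$$

Summed over the sampled $v_i$, these prices telescope to at most $2y$, by (A9) and monotonicity. So at most $4y/(\ell^2j)$ expensive elements are sampled.

Whether $v_i$ is expensive is independent of the event $v_i\in R$, which has probability $1/j$. The expected number of expensive elements is therefore at most $4y/\ell^2$. If the stage is completed without overflow, all sampled $v_i$ enter the region. By submodularity, every listed element that is not expensive then has price below $\ell^2j/2$, and so is listed in the next stage.

Consequently, if the round is completed without overflow, every element of $Y$ that was never expensive has price below $\ell^2$ in stage $1$. In that stage $R=U$, so the element enters the region.

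Let $y'$ be $|Y\setminus W_P|$ at the end of the round, or zero if an overflow or abort has occurred. A round has at most $\ell$ stages, so the conditional expectation of $y'$ is at most $4y/\ell\le2^{-11}y$. After $\ell$ rounds, the expectation is at most $k2^{-11\ell}\le2^{-10\ell}$. Markov's inequality proves (3). □
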